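# Economic Lot-Sizing with Bounded Inventory and Lost Sales in Near-Quadratic Time

Claude

*Autonomous unpublished manuscript*

We study single-item lot-sizing over $T$ periods with storage capacities and lost sales. Production costs are concave, holding and lost-sales costs are linear, and all data may vary arbitrarily over time. Hwang and van den Heuvel solved this problem in $O(T^4)$ time. With arithmetic operations and evaluations of production costs counted at unit cost, we solve it exactly in $O(T^2\log^3T)$ expected time, and deterministically in $T^{2+o(1)}$ time. The exponent 2 is best possible when production costs are accessible only through evaluations. We also give faster algorithms for fixed-charge costs and for unlimited storage.

Keywords: Lot-sizing; Lost sales; Storage capacity; Concave costs; Algorithms

## 1. Introduction

In the *economic lot-sizing problem with bounded inventory and lost sales* (ELSP-BL), a firm chooses its production quantities and also chooses which demands to serve. Production has economies of scale, stock must fit in a warehouse, and unserved demand forfeits its selling price. The version without a storage limit is denoted ELSP-L. Since prices change over time, it can pay to refuse a customer while stock is on hand. Since space is limited, it can pay to produce before the stock runs out.

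Hwang and van den Heuvel (2009) gave an $O(T^4)$ algorithm for the ELSP-BL with concave production costs and linear holding and lost-sales costs. We know of no better bound for this problem. Under the same assumptions we lower the exponent from 4 to 2. Table 1 lists the results. All bounds count arithmetic operations and cost evaluations, and none restricts how prices vary.

Table 1. Running times for linear holding and lost-sales costs

| Problem | Production costs | Bound listed or implied in Hwang and van den Heuvel (2009) | This paper |
|---|---|---|---|
| ELSP-BL | concave | $O(T^4)$ | $O(T^2\log^3T)$ [a]; $\ T^2\,2^{O(\sqrt{\log T})}$; $\ O(T^2\log^2T\log(D+2))$ [b] |
| ELSP-BL | fixed-charge | $O(T^4)$ | $O(T^2\log T)$ |
| ELSP-L | concave | $O(T^3)$ | $O(T^2)$ |
| ELSP-L | fixed-charge | $O(T^2)$ | $O(T\log T)$ |

[a] Expected time; the output is always optimal. All other bounds are deterministic.
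[b] Integer demands and capacities, with total demand $D$.

An optimal schedule splits into stretches that begin and end with an empty or full warehouse and contain at most one production. For a fixed production period, there can be of order $T^2$ candidate stock levels just before and just after it. Listing them for every period would already take cubic time, so we avoid listing them. Three observations make this possible.

1. For each end of a stretch, the relevant beginnings can be merged into one piecewise linear function, despite the constraint that production be nonnegative.
2. These $O(T)$ functions can be transformed into one another by only $O(T)$ breakpoint changes in total.
3. Concavity allows the searches over these functions to share their work.

Section 2 reviews earlier work, and Section 3 gives the model and its structure. Section 4 contains the general algorithm. Sections 5 and 6 treat fixed-charge costs and the ELSP-L, and Section 7 concludes. The longer proofs are in the appendices.

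## 2. Literature Review

**Uncapacitated lot-sizing.** The model of Wagner and Whitin (1958) with fixed-charge costs is solvable in $O(T\log T)$ time (Federgruen and Tzur 1991, Wagelmans et al. 1992, Aggarwal and Park 1993). Section 6 adapts the envelope technique of Wagelmans et al. (1992) and Van Hoesel et al. (1994). Brahimi et al. (2017) survey the many extensions.

**Bounded inventory and matrix searching.** The decomposition at empty and full warehouses is due to Love (1973) and rests on the theory of extreme flows (Zangwill 1968). Hwang and van den Heuvel (2012) obtained $O(T^2)$ time for concave costs with backlogging and no lost sales, using the matrix searching of Aggarwal et al. (1987). Papadopoulos (2026) applies matrix searching to piecewise concave production costs, also without lost sales. From this line of work we take the grouping of transitions by production period and the Monge inequality for concave functions.

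**Lost sales.** Loparic et al. (2001) and Aksen et al. (2003) solved the fixed-charge ELSP-L in $O(T^2)$ time. Hwang and van den Heuvel (2009) rank the demands of a stretch by profitability and serve those above a threshold. The journal version of their report is Hwang et al. (2013). Our parameter $\lambda$ plays the role of their threshold. They also give an $O(T^2)$ algorithm for nonincreasing prices, which we do not improve. Chu et al. (2013) solve a related fixed-charge model with backlogging and outsourcing in $O(T^4\log T)$ time.

**Algorithmic tools.** Storing a convex cost function as a sorted list of segments is a standard device, as is path copying in trees (Driscoll et al. 1989). Keeping a switching point at each node of a tree goes back to Overmars and van Leeuwen (1981); see Kaplan et al. (2012) for trees of envelopes of Monge matrices. The proof of Property 2 resembles the funnel argument of Lee and Preparata (1984). The probability estimate in Lemma 2 is the usual one for binary search with random pivots.

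## 3. Problem Formulation and Optimality

For $t=1,\dots,T$ we use the following notation.

- $d_t\ge0$ is the demand and $u_t\ge 0$ is the storage capacity.
- $x_t$, $y_t$ and $I_t$ are production, lost sales and final inventory.
- $p_t:[0,\infty)\to\mathbb R$ is concave with $p_t(0)=0$. It may jump at zero. It is *fixed-charge* if, for $x>0$, it is a nonnegative constant plus a linear function.
- $b_t$ and $h_t$ are the finite unit costs of lost sales and of holding.

The ELSP-BL is

$$\min\ \sum_{t=1}^T\bigl(p_t(x_t)+b_ty_t+h_tI_t\bigr)\tag{1}$$

subject to $I_0=I_T=0$ and, for all $t$,

$$I_{t-1}+x_t+y_t=d_t+I_t,\qquad I_{t-1}+x_t\le u_t,\qquad 0\le y_t\le d_t,\qquad x_t,I_t\ge0.\tag{2}$$

Stock never exceeds $D=\sum_td_t$, so we may assume $u_t\le D$. An arithmetic operation, a comparison, an evaluation of $p_t$, and the drawing of a uniform random index each take unit time.

Put $z_t=d_t-y_t$ and $\bar h_t=h_t+\dots+h_T$. Since $I_t=\sum_{j\le t}(x_j-z_j)$, the objective is the constant $\sum_t b_td_t$ plus

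$$\sum_{t=1}^T\bigl(p_t(x_t)+\bar h_tx_t-(b_t+\bar h_t)z_t\bigr).\tag{3}$$

This leads to the following *step model*. There are points $0,\dots,n$. The stock at point $k$ must lie in a bounded interval $[\underline s_k,\overline s_k]$, which is a single value for $k=0$ and $k=n$. Step $k$ leads from point $k-1$ to point $k$ and has one of two types.

- A *production step* raises the stock by $x\ge0$ at a concave cost $P_k(x)$, with $P_k(0)=0$.
- A *sales step* lowers the stock by $z\in[0,\delta_k]$ at cost $-r_kz$.

We call the $r_k$ *prices* and put $\delta_k=r_k=0$ for production steps. By (3), the ELSP-BL is a step model with $n=2T$. Period $t$ consists of a production step and a sales step. Points $2t-1$ and $2t$ have bounds $[0,u_t]$, except that the first and last points have stock zero.

Each point $k$ has two *anchors*, $(k,\underline s_k)$ and $(k,\overline s_k)$. We write $k(a)$ and $s(a)$ for the point and the stock level of anchor $a$. The first property is the classical one.

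**Property 1.** *A feasible step model has an optimal schedule that visits an anchor between any two steps with positive production.*

**Proof.** The cost is concave on a polytope, so some vertex is optimal. If no anchor is visited between two positive productions, a small quantity can be moved between them in either direction. Such a schedule is not a vertex. □

Let $L_{a,k}(I)$ be the least cost of going from anchor $a$ to stock $I$ at point $k\ge k(a)$, within the bounds and without production. Let $R_{k,e}(J)$ be the least cost of going in this way from stock $J$ at point $k\le k(e)$ to anchor $e$. Infeasibility has cost $\infty$. Unless identically infinite, these functions are convex and piecewise linear on compact intervals, and we define

$$L^*_{a,k}(\lambda)=\min_I\{L_{a,k}(I)-\lambda I\},\qquad R^*_{k,e}(\lambda)=\min_J\{R_{k,e}(J)+\lambda J\}.$$

Let $I_{a,k}(\lambda)$ be the largest minimizer in the first expression, and $J_{k,e}(\lambda)$ the smallest in the second.

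For a concave piecewise linear function $\psi$ on $\mathbb R$ we use the following terms.

- $\psi'$ is its right derivative. Thus $(L^*_{a,k})'=-I_{a,k}$ and $(R^*_{k,e})'=J_{k,e}$.
- A *piece* is a pair $(x,c)$ such that $\psi(\lambda)=c+x\lambda$ on some interval of positive length.
- The *weight* at $\lambda$ is $\psi'(\lambda-)-\psi'(\lambda)\ge0$.

The *distance* between two such functions is the number of values $\lambda$ at which their weights differ. It satisfies the triangle inequality.

**Property 2.** *Fix a point $k$. List the anchors $a$ with $L_{a,k}\not\equiv\infty$ in the order*

$$(k,\underline s_k),(k-1,\underline s_{k-1}),\dots,(0,\underline s_0),(0,\overline s_0),\dots,(k,\overline s_k),$$

*and the anchors $e$ with $R_{k,e}\not\equiv\infty$ in the order*

$$(k,\underline s_k),(k+1,\underline s_{k+1}),\dots,(n,\underline s_n),(n,\overline s_n),\dots,(k,\overline s_k).$$

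*(a) For every $\lambda$, both $I_{a,k}(\lambda)$ and $J_{k,e}(\lambda)$ are nondecreasing along their lists.*

*(b) All breakpoints of $L^*_{a,k}$ and $R^*_{k,e}$ are prices. Along either list, the distances between consecutive functions sum to $O(n)$.*

**Proof.** See Appendix A.

Both parts remain true for sublists.

## 4. Bounded Inventory and Lost Sales: Concave Production Costs

Put $F(a)=0$ for the anchors at point 0. For a later anchor $e$ and a production step $i\le k(e)$, define

$$\begin{aligned}
N(e)&=\min\{F(a)+L_{a,k(e)}(s(e)):\ k(a)<k(e)\},\\
V_i(e)&=\min\{F(a)+L_{a,i-1}(I)+P_i(J-I)+R_{i,e}(J):\ k(a)<i,\ I\le J\},\\
F(e)&=\min\{N(e),\ \min_i V_i(e)\}.
\end{aligned}\tag{4}$$

Every finite $F(e)$ is the cost of a partial schedule ending at $e$. Conversely, cut the schedule of Property 1 at all anchors it visits. Each stretch has at most one positive production and is therefore covered by (4). Hence the value of $F$ at point $n$ is the optimum. The main task is to handle all $V_i(e)$, for one fixed $i$, in almost linear time.

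### 4.1 One envelope for each anchor

Fix a production step $i$. Take the first list of Property 2 for point $i-1$, remove the anchors with $F(a)=\infty$, and number the rest $a=1,2,\dots$. Number the second list, for point $i$, by $e=1,2,\dots$. Anchors missing from that list have $V_i(e)=\infty$ and are ignored. Put

$$\alpha_a=F(a)+L^*_{a,i-1},\qquad \beta_e=R^*_{i,e},\qquad \gamma_a=\min\{\alpha_1,\dots,\alpha_a\}.$$

The quantity

$$x_{a,e}(\lambda)=(\alpha_a+\beta_e)'(\lambda)=J_{i,e}(\lambda)-I_{a,i-1}(\lambda)$$

is the production needed between $a$ and $e$ when a unit of stock at step $i$ is valued at $\lambda$. It may be negative. By concavity and Property 2(a), it is nonincreasing in $\lambda$ and in $a$, and nondecreasing in $e$.

Property 2(a) also shows that $\alpha_a-\alpha_{a'}$ is nonincreasing for $a'<a$. Therefore the set

$$\Gamma_a=\{\lambda\in\mathbb R:\alpha_a(\lambda)=\gamma_a(\lambda)\}$$

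equals $\{\lambda\in\mathbb R:\lambda\ge\lambda_a\}$ for some $\lambda_a\in[-\infty,\infty]$.

Call $a$ *admissible* for $e$ if $x_{a,e}(\lambda)\ge0$ for some $\lambda\in\Gamma_a$. Let $a(e)$ be the largest admissible index, or 0 if there is none. Since $x_{a,e}$ is nondecreasing in $e$, so is $a(e)$. If $a(e)=0$, put $W_i(e)=\infty$. Otherwise put

$$\psi_e=\gamma_{a(e)}+\beta_e,\qquad W_i(e)=\min\{c+P_i(x):\ (x,c)\text{ is a piece of }\psi_e,\ x\ge0\}.\tag{5}$$

Taking a lower envelope could let a piece with negative production hide a feasible piece. The next property shows that, for our choice of $a(e)$, this does no harm.

**Property 3.** *We have $V_i(e)\le W_i(e)$, with equality whenever $V_i(e)<N(e)$.*

**Proof.** See Appendix A.

Consequently $W_i$ may replace $V_i$ in the last line of (4).

### 4.2 Computation of $\psi_e$

The functions $\psi_e$ have a short joint description.

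**Lemma 1.** *After $O(n^2\log^2n)$ preprocessing time, any value $L_{a,k}(I)$ can be found in $O(\log n)$ time. For each production step $i$, given $F(a)$ for $k(a)<i$, the following can be found in $O(n\log^2n)$ time:*

- *all indices $a(e)$, and a sorted set $\Lambda$ of size $O(n)$ containing the breakpoints of all $\psi_e$;*
- *the rightmost piece of each $\psi_e$;*
- *a list of $O(n)$ single-entry changes to a nonnegative vector indexed by $\Lambda$, which starts from zero and passes through the weight vectors of all the $\psi_e$.*

**Proof.** See Appendix B.

### 4.3 Computation of $W_i(e)$

Write $\Lambda=\{\mu_1>\dots>\mu_q\}$. Suppose $\psi_e$ has rightmost piece $(x_0,c_0)$ and weight $w_m$ at $\mu_m$. Its pieces, possibly with repetitions, are $(x_m,c_m)$ for $0\le m\le q$, where

$$x_m=x_{m-1}+w_m,\qquad c_m=c_{m-1}-\mu_mw_m.$$

Take a complete binary tree whose leaf $m$ represents piece $m$ and stores $w_{m+1}$ and $\mu_{m+1}w_{m+1}$. Leaves from $q$ on store zeros. A node $v$ stores the sums $X_v$ and $Y_v$ of these two quantities over its leaves.

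Carry out each change of Lemma 1 by copying one root-to-leaf path. This gives a tree for every $\psi_e$. The trees share nodes, and together they have only $M=O(n\log n)$ nodes.

For $y\ge0$, define $\Phi_v(y)=P_i(y)$ at a leaf. At a node with left child $v'$ and right child $v''$, define

$$\Phi_v(y)=\min\{\Phi_{v'}(y),\ \Phi_{v''}(y+X_{v'})-Y_{v'}\}.\tag{6}$$

The function $\Phi_v$ does not depend on the tree in which $v$ is used. If $v$ has first leaf $m$ in the tree of $\psi_e$ and $x_m\ge0$, then $c_m+\Phi_v(x_m)$ is the minimum of $c+P_i(x)$ over the pieces below $v$.

The leaves with $x_m\ge0$ form a suffix, which is covered by $O(\log n)$ nodes. Computing all $W_i(e)$ thus reduces, in $O(n\log n)$ time, to $Q=O(n\log n)$ *requests*. A request $(v,y)$ asks for $\Phi_v(y)$ and the rightmost leaf attaining it.

Each leaf below $v$ contributes a term $P_i(y+\xi)+\text{constant}$ to $\Phi_v(y)$, and the offsets $\xi\ge0$ are nondecreasing from left to right. For $\xi\le\xi'$, concavity makes $P_i(y+\xi')-P_i(y+\xi)$ nonincreasing in $y$. Hence

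$$\text{the rightmost leaf attaining }\Phi_v(y)\text{ is nondecreasing in }y.\tag{7}$$

So each node switches at most once from its left child to its right child. Evaluations of $P_i$ need not determine the switching point exactly, but it suffices to locate it among the arguments that actually reach the node.

**Lemma 2.** *All requests can be answered*

*(a) in $O(n\log^3n)$ expected time;*

*(b) deterministically in $n\,2^{O(\sqrt{\log n})}$ time;*

*(c) deterministically in $O(n\log^2n\log(U+2))$ time if all $\delta_k,\underline s_k,\overline s_k$ are integers, where $U=\max_k\overline s_k-\min_k\underline s_k$.*

**Proof.** See Appendix A.

### 4.4 The algorithm

After the preprocessing of Lemma 1, perform the following for $k=1,\dots,n$.

*Step 1.* If $k$ is a production step, describe its functions $\psi_e$ by Lemma 1.

*Step 2.* In that case, compute all $W_k(e)$ by Lemma 2.

*Step 3.* For the two anchors $e$ at point $k$, compute $N(e)$ and set $F(e)=\min\{N(e),\min_{i\le k}W_i(e)\}$.

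**Theorem 1.** *The ELSP-BL with concave production costs and linear holding and lost-sales costs can be solved exactly*

*(a) in $O(T^2\log^3T)$ expected time;*

*(b) deterministically in $T^2\,2^{O(\sqrt{\log T})}=T^{2+o(1)}$ time;*

*(c) deterministically in $O(T^2\log^2T\log(D+2))$ time if demands and capacities are integers.*

*The same bounds hold for every step model, with $n$ and $U$ in place of $T$ and $D$.*

**Proof.** Stage $k$ uses values of $F$ only at earlier points. By Property 3 and induction, it computes the values in (4). Steps 1 and 3 take $O(n\log^2n)$ time per stage, and Lemma 2 bounds Step 2. Summing over the stages and adding the preprocessing gives the bounds. Appendix B recovers an optimal schedule in $O(n^2\log n)$ further time. For the ELSP-BL, $n=2T$ and $U\le D$. □

The theorem also covers the variant in which the capacity constraint is $I_t\le u_t$, raised in the conclusion of Hwang and van den Heuvel (2009). For it, give point $2t-1$ the upper bound $u_t+d_t$. Safety stocks are covered through the lower bounds $\underline s_k$.

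## 5. Bounded Inventory and Lost Sales: Fixed-Charge Costs

**Theorem 2.** *With fixed-charge production costs, the ELSP-BL can be solved deterministically in $O(T^2\log T)$ time.*

**Proof.** Let $P_i(x)=K+\rho x$ for $x>0$, with $K\ge0$. In place of $W_i(e)$ use

$$K+\beta_e(\rho)+\min\{\alpha_a(\rho):\ x_{a,e}(\rho)\ge0\}.\tag{8}$$

Each candidate in (8) is at least the cost of a feasible choice in $V_i(e)$, so (8) is at least $V_i(e)$. If $V_i(e)<N(e)$, equality follows from (13) in Appendix A, where now $\lambda=\rho$.

The indices $a$ allowed in (8) form a prefix. Prefix minima and binary searches therefore give all values (8) for one $i$ in $O(n\log n)$ time. Only the trees of Appendix B are needed, without their labels, and these take $O(n^2\log n)$ time to build. □

## 6. Lost Sales with Unlimited Storage

### 6.1 Algorithms for the ELSP-L

**Theorem 3.** *The ELSP-L can be solved deterministically in $O(T^2)$ time for concave production costs, and in $O(T\log T)$ time for fixed-charge costs.*

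**Proof.** Here we index by periods and write $P_t(x)=p_t(x)+\bar h_tx$ and $r_t=b_t+\bar h_t$. Let $C(t)$ be the least cost (3) of periods $t,\dots,T$ starting without stock, with $C(T+1)=0$.

Without upper bounds, the argument of Property 1 shows that production need only occur at zero stock. Within a stretch the cost is concave in the sales vector, so each demand may be taken as fully served or fully lost. Hence $C(t)$ is the minimum of $c+P_t(x)$ over the points

$$(x,c)=\Bigl(\sum_{j\in S}d_j,\ \ C(t')-\sum_{j\in S}r_jd_j\Bigr),\qquad t<t'\le T+1,\quad S\subseteq\{t,\dots,t'-1\}.$$

The function $c+P_t(x)$ is concave, and increasing in $c$. Its minimum is therefore attained at a vertex of the lower convex hull of these points. These vertices are the pieces of the envelope $\chi_t(\lambda)=\min_{(x,c)}(c+\lambda x)$. Separating the case $t'=t+1$ gives

$$\chi_t(\lambda)=d_t\min\{0,\lambda-r_t\}+\min\{C(t+1),\chi_{t+1}(\lambda)\},\qquad\chi_{T+1}\equiv0.\tag{9}$$

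The function $\chi_{t+1}$ is nondecreasing. Capping it at a constant deletes some breakpoints at the right end and creates at most one. The first term of (9) creates at most one more. So $\chi_t$ has $O(T)$ pieces, and each period takes $O(T)$ time.

If $P_t(x)=K_t+\rho_tx$ for $x>0$, then $C(t)=\min\{C(t+1),K_t+\chi_t(\rho_t)\}$. Store the rightmost piece of $\chi_t$, and keep its breakpoints in a balanced search tree with subtree sums of weight and of weight times position. Evaluation, insertion and deletion take $O(\log T)$ time. There are $O(T)$ insertions in all, and hence $O(T)$ deletions.

To recover a schedule, label each linear interval of $\chi_t$ with its $t'$. The flat interval created by capping receives the label $t+1$, and a split interval passes its label to both parts. The set $S$ consists of the $j\in\{t,\dots,t'-1\}$ with $r_j>\lambda$, for any $\lambda$ inside the chosen interval. □

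### 6.2 A lower bound

The following is a routine adversary argument, for which we claim no novelty. It shows that the exponent in Theorem 1 cannot be lowered.

**Proposition 1.** *Suppose concave production costs are accessible only through evaluations. For each $T$ there is an instance, with nonbinding capacities, on which every algorithm that always returns an optimal schedule makes at least $T(T-3)/4$ evaluations. This includes randomized algorithms.*

**Proof.** Let $\varphi$ interpolate $4Tj-j^2$ linearly between integers $j$. Take $d_t=1$, $h_t=0$, $b_t=4T$, $u_t=T$ and $p_t(x)=\varphi(t-1+x)-\varphi(t-1)$.

Marginal production costs are below $4T$, so an optimal schedule loses no sales. Its cumulative production $\hat x_t$ then satisfies $\hat x_{t-1}\ge t-1$, and concavity gives $p_t(x_t)\ge\varphi(\hat x_t)-\varphi(\hat x_{t-1})$. So the optimum is $\varphi(T)$. It is attained by every schedule that serves all demand and produces only at zero stock.

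For integers $t$ and $1\le j\le T-t+1$, lower $p_t(j)$ by $1/2$ and interpolate again. The function stays concave and changes only on $(j-1,j+1)$, while the optimum drops by at least $1/2$. There are $T(T+1)/2$ such modifications. An evaluation detects at most two of them, and at most $2T$ affect the cost of the returned schedule.

A run with fewer than $T(T-3)/4$ evaluations leaves some modification in neither group. On that modified instance, the same run returns a schedule that is not optimal. □

## 7. Conclusion

With concave production costs given by evaluation, and linear holding and lost-sales costs, the complexity of the ELSP-BL is $T^{2+o(1)}$. Arbitrary selling prices thus cost at most a polylogarithmic factor, in expected time, over the quadratic bound known for nonincreasing prices. We do not know whether this factor can be removed, or whether it can be achieved deterministically for real data. Our method does not cover nonlinear holding costs or production capacities.

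## Appendix A. Proofs

**Proof of Property 2.** Reversing time and negating stock levels turns the functions $R$ into functions of type $L$. It also turns the second list into the reverse of a list of the first kind. So it suffices to treat $L$.

For $j>k(a)$ and $I\in[\underline s_j,\overline s_j]$,

$$L_{a,j}(I)=\min_{0\le z\le\delta_j}\{L_{a,j-1}(I+z)-r_jz\}.\tag{10}$$

Let $\sigma_j(\lambda)=\delta_j$ if $r_j>\lambda$, and $\sigma_j(\lambda)=0$ otherwise. If the bounds at point $j$ are ignored, the largest minimizer of $L_{a,j}(I)-\lambda I$ is $I_{a,j-1}(\lambda)-\sigma_j(\lambda)$. Restricting a convex function to an interval that meets its domain projects its largest minimizer onto that interval. Writing med for the median of three numbers, we get

$$I_{a,j}=\operatorname{med}(\underline s_j,\ I_{a,j-1}-\sigma_j,\ \overline s_j),\qquad I_{a,k(a)}=s(a).\tag{11}$$

In particular, $I_{a,k}$ is a step function of $\lambda$ that jumps only at prices. Its jumps are the weights of $L^*_{a,k}$.

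*(a)* For $j\le k$, let $f_j(\lambda)$ and $g_j(\lambda)$ be the results of running (11) from point $j$ to point $k$, starting at $\underline s_j$ and $\overline s_j$ respectively. We define them for all anchors, including those omitted from the list. Put $S_j=\sigma_{j+1}+\dots+\sigma_k$.

We claim that, for every real $y$, starting at point $j$ from $\operatorname{med}(\underline s_j,y,\overline s_j)$ gives $\operatorname{med}(f_j,y-S_j,g_j)$. This is clear for $j=k$. If it holds for $j$, then starting at point $j-1$ from level $y'$ gives $\operatorname{med}(f_j,y'-S_{j-1},g_j)$. In particular,

$$f_{j-1}=\operatorname{med}(f_j,\ \underline s_{j-1}-S_{j-1},\ g_j),\qquad g_{j-1}=\operatorname{med}(f_j,\ \overline s_{j-1}-S_{j-1},\ g_j).\tag{12}$$

Projecting onto one interval and then onto a second is the same as projecting onto the image of the first interval in the second. This gives the claim for $j-1$. By (12), $f_j\le f_{j-1}\le g_{j-1}\le g_j$, which proves (a).

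*(b)* For a price $r$, let $\tau_j(r)$ be the jump of $-S_j$ at $r$. Projections are monotone and 1-Lipschitz. So by (11), the jumps of $f_j$ and $g_j$ at $r$ lie between $0$ and $\tau_j(r)\le\tau_{j-1}(r)$.

Put $v=\underline s_{j-1}-S_{j-1}$. Then $v-f_j$ and $v-g_j$ are nondecreasing in $\lambda$. Hence the sets

$$E_1=\{v<f_j\},\qquad E_2=\{f_j\le v\le g_j\},\qquad E_3=\{v>g_j\}$$

are consecutive intervals. On them, $f_{j-1}$ equals $f_j$, $v$ and $g_j$ respectively.

Call a price $r$ *closed* at $j$ if $f_j=g_j$ both at $r$ and just left of $r$. By (12), it stays closed as $j$ decreases, and its jump never changes again. Call $r$ *full* at $j$ if the jump of $f_j$ there is $\tau_j(r)$. Call it *open* if it is neither closed nor full. At $j=k$ all prices are full.

In passing from $j$ to $j-1$, at most three prices are *exceptional*: $r_j$ and the boundaries between $E_1,E_2,E_3$. Any other price $r$ has $\tau_{j-1}(r)=\tau_j(r)$ and lies in the interior of one of the intervals.

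- In $E_1$, its jump does not change.
- In $E_2$, it is full afterwards, and its jump changes only if it was open.
- In $E_3$, it is closed afterwards, since $g_j=f_{j-1}\le g_{j-1}\le g_j$.

So only exceptional prices can become open. Every change of a jump occurs at an exceptional price, or makes an open price full, or closes a price for the first time. These events occur at most $3n$, $3n$ and $n$ times respectively.

The same count applies to the $g_j$, with $v=\overline s_{j-1}-S_{j-1}$ and the roles of $E_1$ and $E_3$ exchanged. Since $f_0=g_0$, there are at most $14n$ changes along the whole list. Omitting anchors cannot increase this number. □

**Proof of Property 3.** Write $V=V_i(e)$, $P=P_i$ and $\theta_a=\alpha_a+\beta_e$. For real $x$ put

$$G_a(x)=\min_I\{F(a)+L_{a,i-1}(I)+R_{i,e}(I+x)\}.$$

This function is convex and piecewise linear on a compact interval. We use three facts.

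- $\theta_a(\lambda)=\min_x\{G_a(x)+\lambda x\}$, and the minimizers form the interval $[\theta_a'(\lambda),\theta_a'(\lambda-)]$.
- $V=\min\{G_a(x)+P(x):x\ge0,\ a\ge1\}$. If finite, the minimum is attained, because $G_a+P$ is concave on each segment of $G_a$ within $[0,\infty)$.
- $G_a(0)\ge N(e)$, because $x=0$ describes a stretch without production.

A piece $(x,c)$ of $\psi_e=\min_{a\le a(e)}\theta_a$ is a piece of some $\theta_a$, and then $G_a(x)=c$. This gives $V\le W_i(e)$.

Now suppose $V<N(e)$, and let $(a,x^*)$ attain $V$. Then $x^*>0$. Choose a supergradient $\lambda$ of $P$ at $x^*$ and put $K=P(x^*)-\lambda x^*$. We have $P(x)\le K+\lambda x$ for all $x\ge0$, and in particular $K\ge0$. Hence

$$V\le K+G_{a'}(x)+\lambda x\qquad\text{for all }a'\text{ and all }x\ge0,\tag{$*$}$$

with equality at $(a,x^*)$. Thus $x^*$ is a local, and hence global, minimizer of the convex function $G_a(x)+\lambda x$, and $V=K+\theta_a(\lambda)$.

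If $\theta'_a(\lambda)\le0$, then $0$ is a minimizer too. This would give $N(e)\le G_a(0)=\theta_a(\lambda)\le V$, a contradiction. We have shown that

$$V=K+\theta_a(\lambda),\qquad x_{a,e}(\lambda)=\theta'_a(\lambda)>0.\tag{13}$$

For $a'\le a$, the minimizer $x_{a',e}(\lambda)\ge x_{a,e}(\lambda)$ is positive. Substituting it in $(*)$ gives $\theta_a(\lambda)\le\theta_{a'}(\lambda)$. So $\lambda\in\Gamma_a$, and $a$ is admissible. With $\bar a=a(e)$, it follows that $a\le\bar a$ and $\psi_e\le\theta_a$.

We next show that $\psi_e'(\lambda)\ge0$. Choose $\mu\in\Gamma_{\bar a}$ with $\theta'_{\bar a}(\mu)\ge0$. Then $\psi_e=\theta_{\bar a}$ on $[\mu,\infty)$. If $\psi'_e(\lambda)<0$, then $\lambda>\mu$, and some $\nu\in(\mu,\lambda]$ satisfies $\theta'_{\bar a}(\nu)<0\le\theta'_{\bar a}(\nu-)$. So $0$ minimizes $G_{\bar a}(x)+\nu x$. By (13), $\theta_a$ is increasing on $(-\infty,\lambda]$. Therefore

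$$N(e)\le G_{\bar a}(0)=\theta_{\bar a}(\nu)=\psi_e(\nu)\le\theta_a(\nu)\le\theta_a(\lambda)\le V,$$

which is again a contradiction.

The piece $(x,c)$ of $\psi_e$ just right of $\lambda$ thus has $x\ge0$, and

$$W_i(e)\le c+P(x)\le K+c+\lambda x=K+\psi_e(\lambda)\le K+\theta_a(\lambda)=V.\qquad□$$

**Proof of Lemma 2.** Say that the right child *wins* in (6) if its term is at most that of the left child. Otherwise the left child wins. By (7), if the right child wins at some argument, it wins at every larger one.

*(a)* Each internal node $v$ remembers the largest argument $y_v^-$ at which its left child has won, and the smallest argument $y_v^+$ at which its right child has won. Initially these are $-\infty$ and $\infty$. Evaluate $\Phi_v(y)$ recursively as follows.

- If $y\le y_v^-$, call only the left child.
- If $y\ge y_v^+$, call only the right child.
- Otherwise *fork*: call both children, compare their terms, and update $y_v^-$ or $y_v^+$.

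By (7) the answer is always correct. Process the $Q$ requests in uniformly random order.

Fix a node $v$. A request visits $v$ at most once. The argument with which it would do so is fixed in advance, because the request's own tree contains at most one path to $v$.

Let $Z$ be the set of unprocessed requests that would fork at $v$ if processed next. At every node the interval $(y^-,y^+)$ only shrinks. So the set of nodes that a given request would visit only shrinks, and no request ever enters $Z$.

Condition on the past and on the event that the next request belongs to $Z$. That request is then uniform in $Z$. Suppose the left child of $v$ wins for $z_1$ members of $Z$, and the right child for $z_2$ members. Processing a member of the first group removes all members of that group with no larger argument. Processing a member of the second removes all members of that group with no smaller argument. The expected number removed is therefore at least

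$$\frac{z_1^2+z_2^2}{2|Z|}\ge\frac{|Z|}4.$$

Let $Z_j$ be the size of $Z$ after the $j$th request that forks at $v$, with $Z_j=0$ if there is no such request. Then $\mathbb E Z_j\le(3/4)^jQ$. More than $j$ forks require $Z_j\ge1$. So the expected number of forks at $v$ is at most

$$\sum_{j\ge0}\min\{1,(3/4)^jQ\}=O(\log n).$$

The number of leaf visits is $Q$ plus the total number of forks. Its expectation is $O(Q+M\log n)=O(n\log^2n)$. Every node visit lies on a path of length $O(\log n)$ to a leaf visit, which proves (a).

*(b)* Let $H=O(\log n)$ be the height of the trees, and put $\kappa=\lceil\sqrt H\rceil$ and $B=2^\kappa$. The *parts* of an internal node are its descendants $\kappa$ levels below it, or its leaves if its height is smaller. Unfolding (6) expresses a request at a node as a minimum over at most $B$ requests at its parts.

We answer a batch of $Q'$ requests as follows. Requests at leaves are answered directly. At each other node, sort the requests by argument and mark every $B$th one.

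First send every marked request to all parts of its node. This creates at most $Q'$ requests, which we answer together in one recursive call. For each marked request we now know the part containing its rightmost minimizer.

By (7), an unmarked request need only be sent to the parts between those of its two marked neighbours, inclusive. If a neighbour is missing, use the first or last part instead. At any node, each gap between marks contains fewer than $B$ requests, and the differences of part indices over the gaps sum to less than $B$. So at most $Q'+MB^2$ requests arise. We answer them together in a second recursive call.

Each level of recursion lowers the maximum height by $\kappa$ until it is zero, so the depth is at most $\kappa$. There are fewer than $2^{\kappa+1}$ calls, each with at most $Q+\kappa MB^2$ requests. Sorting and computing offsets take $O(\log n)$ time per request. The total time is

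$$O(2^\kappa\kappa B^2\,n\log^2n)=n\,2^{O(\sqrt{\log n})}.$$

*(c)* By (11), all slopes and weights are integers, and the slopes of each $\psi_e$ are at most $U$. Every request $(v,y)$ therefore has an integer argument in $[0,U-X_v]$. If the argument of a node lies in this range, then the arguments of its children in (6) lie in their corresponding ranges.

Process the nodes by increasing height. At each node, use bisection to find the first integer in its range, if any, at which the right child wins. A test follows one path in each child and takes $O(\log n)$ time. The total is $O(M\log n\log(U+2))$. Afterwards every request follows a single path. □

## Appendix B. Computation of the Cost Data

This appendix proves Lemma 1 and shows how to recover a schedule.

**The functions $L$ and $R$.** The graph of $L_{a,k}$ is determined by its left endpoint and by the length of its segment of slope $r$, for each price $r$. This length is the weight of $L^*_{a,k}$ at $r$. Store the lengths in the leaves of a complete binary tree over the sorted distinct prices. Each node stores the sums of length and of length times price.

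Recursion (10) moves the left endpoint by $(-\delta_j,-r_j\delta_j)$, adds $\delta_j$ to the leaf of $r_j$, and trims the graph to $[\underline s_j,\overline s_j]$. If nothing remains, all later functions for this anchor are infinite. Trimming empties some leaves and shortens at most two others. Each step makes at most one leaf nonempty, so there are $O(n)$ leaf changes per anchor.

With path copying, all the trees are built and retained in $O(n^2\log n)$ time and space. One descent gives $L_{a,k}(I)$, $L^*_{a,k}(\lambda)$, or either one-sided derivative of $L^*_{a,k}$, in $O(\log n)$ time. The functions $R$ are symmetric.

Next label the nodes level by level. Sort the leaves by their lengths, and the nodes of each higher level by the pair of their children's labels. Give equal keys equal labels. This takes $O(n^2\log^2n)$ time. Two nodes in the same position now have the same label exactly when their leaves agree. If two trees differ in $m$ leaves, those leaves can be listed in $O((m+1)\log n)$ time.

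Now fix $i$. By Property 2(b), we can list all weight differences between consecutive $\alpha_a$, and between consecutive $\beta_e$, in $O(n\log n)$ time.

**The numbers $\lambda_a$.** We have $\lambda_1=-\infty$. For $a>1$, the function $\gamma_a$ equals $\gamma_{a-1}$ left of $\lambda_a$ and equals $\alpha_a$ from $\lambda_a$ on.

Keep $\gamma_{a-1}$ as a stack of pairs $(a',\lambda_{a'})$ with increasing second entries, so that it equals $\alpha_{a'}$ from $\lambda_{a'}$ up to the next entry. With the stack in an array, $\gamma_{a-1}$ can be evaluated in $O(\log n)$ time.

The function $\alpha_a-\gamma_{a-1}$ is continuous and nonincreasing. Its breakpoints are prices or stack entries. A binary search on its sign in each of these two sorted lists leaves an interval, possibly unbounded, on which it is affine. From this we obtain $\lambda_a$ in $O(\log^2n)$ time. If $\lambda_a<\infty$, pop the entries with $\lambda_{a'}\ge\lambda_a$ and push $(a,\lambda_a)$.

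**The indices $a(e)$.** An index $a$ is admissible for $e$ exactly when $\lambda_a<\infty$ and $x_{a,e}(\lambda_a)\ge0$. For $\lambda_a=-\infty$, use any argument below all prices. For each $a$, binary search finds the first such $e$ in $O(\log^2n)$ time. Prefix maxima then give all $a(e)$. Since $\Gamma_{a(e)}$ is nonempty, the rightmost piece of $\psi_e$ is the sum of those of $\alpha_{a(e)}$ and $\beta_e$.

**The weights.** Let $\Lambda$ consist of the prices and the finite $\lambda_a$. Repeat the scan over $a$. Maintain the weight vector of $\gamma_a$ and an ordered set $\Lambda_0\subseteq\Lambda$, outside which $\gamma_a$ and $\alpha_a$ have equal weights. For $a=1$, enter the $O(n)$ weights of $\alpha_1$ and take $\Lambda_0=\emptyset$. To pass from $a-1$ to $a$:

1. Insert into $\Lambda_0$ the places where the weights of $\alpha_{a-1}$ and $\alpha_a$ differ. Now $\gamma_{a-1}$ and $\alpha_a$ have equal weights outside $\Lambda_0$.
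2. At every element of $\Lambda_0$ greater than $\lambda_a$, copy the weight of $\alpha_a$ and delete that element from $\Lambda_0$.
3. If $\lambda_a$ is finite, set the weight there to $\gamma'_{a-1}(\lambda_a-)-\alpha'_a(\lambda_a)$ and insert $\lambda_a$ into $\Lambda_0$.

This produces the weights of $\gamma_a$ and preserves the invariant. By Property 2(b) there are $O(n)$ insertions, and hence $O(n)$ weight changes, each taking $O(\log n)$ time.

Since $a(e)$ is nondecreasing, these changes can be interleaved with the $O(n)$ changes that generate $\beta_1,\beta_2,\dots$. The sum of the two weight vectors then passes through the weights of every $\psi_e$ and stays nonnegative throughout. This proves Lemma 1. □

**Recovery of a schedule.** Record the minimizing term for each $F(e)$ and trace back from point $n$. A term $N(e)$ identifies the preceding anchor directly.

For a term $W_i(e)$, the minimizing leaf gives a value $\lambda\notin\Lambda$ at which the minimizing piece is active. Find an $a\le a(e)$ attaining $\gamma_{a(e)}(\lambda)$ by a scan, in $O(n\log n)$ time. The stretch starts at $a$, and its stock levels around step $i$ are $I_{a,i-1}(\lambda)$ and $J_{i,e}(\lambda)$.

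The sales follow from (10). Given level $I$ at point $j$, an optimal level at point $j-1$ is the projection of $I_{a,j-1}(r_j)$ onto $[I,I+\delta_j]$. The part after step $i$ is symmetric. There are at most $n$ stretches, so the recovery takes $O(n^2\log n)$ time.
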